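# A SHORT PROOF OF THE METASTABILITY OF DYKSTRA'S ALGORITHM WITH BREGMAN PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Pinto and Pischke that Dykstra's algorithm with Bregman projections converges strongly, with a uniform rate of metastability. The setting is a reflexive Banach space with a co-finite Legendre function that is Fréchet differentiable on the interior of its domain. This interior meets the intersection of the constraint sets, the Bregman level sets are bounded, and on bounded sets the Bregman distance grows quadratically and the gradient is Lipschitz. We bound the squared distance between two iterates by an increment of a single bounded monotone sequence, so that the pigeonhole principle gives metastability. No compactness argument, or finitary substitute for one, is needed. The resulting rate implies the original one. On intervals of the form $[n,2n+1]$ it is $\exp(O(\varepsilon^{-2}))$, where the original is a tower of exponentials, and this order is optimal among uniform rates.

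**Keywords:** Convex Feasibility; Dykstra's Algorithm; Bregman Projections; Metastability; Hardy's Inequality

**MSC2020 Classification:** 41A65; 90C25; 03F10; 65J05

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space and $C_1,\dots,C_m$, with $m\ge2$, are closed convex subsets of $X$ with nonempty intersection $C$. We consider the problem of computing the point of $C$ nearest to a given $x_0$ when only the projections onto the individual sets are available.

In Hilbert spaces, this problem is solved by an algorithm of Dykstra [8], which projects cyclically and keeps one correction vector for each set. Boyle and Dykstra [4] proved its strong convergence. Han [10] and Gaffke and Mathar [9] recognized it as block coordinate ascent on a dual problem; see also [14].

The algorithm extends to the distances introduced by Bregman [5]. Let $f:X\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, and Fréchet differentiable on $U:=\operatorname{int}\operatorname{dom}f\ne\emptyset$. Assume that $f$ is Legendre (essentially smooth and essentially strictly convex, in the sense of [1]) and co-finite (its conjugate $f^*$ is finite on $X^*$). Put

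$$D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle\ge 0\qquad(x\in\operatorname{dom}f,\ y\in U),$$

and let $P^f_Sy$ denote the minimizer of $D_f(\cdot,y)$ over a closed convex set $S$ that meets $U$. Suppose $C\cap U\neq\emptyset$ and extend the sets periodically by $C_{n+m}:=C_n$. Starting from $x_0\in U$ and $q_{-m+1}=\dots=q_0:=0$, define for $n\ge1$

$$x_n:=P^f_{C_n}\nabla f^*\big(\nabla f(x_{n-1})+q_{n-m}\big),\qquad q_n:=\nabla f(x_{n-1})+q_{n-m}-\nabla f(x_n).\tag{DB}$$

This scheme goes back to Censor and Reich [7]; its dual interpretation is developed in [6]. Bauschke and Lewis [3] proved its convergence in $\mathbb R^d$ when $f$ has a continuous, positive definite Hessian on $U$.

Pinto and Pischke, building on Pinto's analysis of the Hilbert space case [15], obtained a quantitative theorem that also holds in infinite dimensions. It gives a rate of metastability in the sense of Tao [18]. We write $[n;k]:=[n,k]\cap\mathbb N$.

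**Theorem 1.1** ([16, Theorems 3.9 and 3.10]). *In the above setting, assume the growth, Lipschitz and boundedness conditions (C1)–(C4) recalled in Section 2. Then $(x_n)$ converges in norm to $P^f_Cx_0$. Moreover, for all $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$,*

$$\exists n\le\Omega(b,m,\varepsilon,g)\ \forall i,j\in[n;n+g(n)]\ \big(\|x_i-x_j\|\le\varepsilon\big),$$

*where $\Omega$, written out in Section 3.4, depends only on its arguments and on the moduli in those conditions.*

The classical proofs (see [2, Chapter 30]) extract a weak cluster point and show that it is the projection. The proofs in [15, 16] replace this step by a finitary construction of an almost feasible, almost optimal point. That construction is nested with rates of asymptotic regularity and a quantitative $\liminf$ lemma. Kohlenbach and Pinto [13] have a simpler argument for metric projections, but it needs total boundedness and so applies in finite dimensions.

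In this paper, we prove Theorem 1.1 without constructing any auxiliary point. Under the same hypotheses, we exhibit a nondecreasing sequence $(E_n)$ in $[0,2b]$ and constants $K$ and $\theta_0>0$ such that

$$\theta_0\|x_i-x_j\|^2\le4\,(E_{Kj}-E_i)\qquad(0\le i<j).\tag{1}$$

The Cauchy property and a rate of metastability can be read off from (1). Sections 3.1–3.3 contain the complete proof. Section 3.4 only compares bounds, and shows that the specific rate $\Omega$ follows from ours.

Several ingredients are old. The identity in Lemma 3.1 is that of Boyle and Dykstra [4], in the Bregman form of [3]; see also [16, Lemma 3.1]. Bounding the corrections by the length of the trajectory, and the resulting error term, also go back to [4, 8]. A later iterate is used as a test point in [13, Theorem 4.4], where total boundedness selects it. The last step is the usual pigeonhole argument for monotone sequences [12, 18]. In form, (1) resembles Sakai's estimate [17] for products of orthogonal projections. What we have not found in the literature is the comparison in Lemma 3.2, and the use of Hardy's inequality to absorb its error term into a monotone sequence.

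## 2. Assumptions and lemmas

The assumptions of Section 1 on $X$, $f$ and the sets remain in force. The conditions of [16] ask for nondecreasing functions $\theta,\Theta,o:(0,\infty)\to(0,\infty)$ with $o(\alpha)\ge\alpha$, a point $p$ and a number $b$ such that:

- **(C1)** $D_f(x,y)\ge\theta(r)\|x-y\|^2$ for all $r>0$ and all $x,y\in U$ of norm at most $r$;
- **(C2)** $\|\nabla f(x)-\nabla f(y)\|\le\Theta(r)\|x-y\|$ for the same $r,x,y$;
- **(C3)** $p\in C\cap U$, $x_0\in U$, and $b$ is a positive integer with $b\ge D_f(p,x_0)$;
- **(C4)** $\|y\|\le o(\alpha)$ whenever $\alpha>0$, $y\in U$ and $D_f(p,y)\le\alpha$.

If all level sets $\{y\in U: D_f(x,y)\le\alpha\}$ with $x\in U$ are bounded, as is assumed in [16, Theorem 3.10], then (C3) and (C4) hold for suitable $p$, $b$ and $o$.

We only need the following consequence of (C1)–(C4), obtained by taking $\theta_0:=\theta(o(b))$ and $\Theta_0:=\Theta(o(b))$.

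**(Q)** Condition (C3) holds, and there are $\theta_0,\Theta_0>0$ such that all $x,y$ in $L:=\{y\in U:D_f(p,y)\le b\}$ satisfy

$$\theta_0\|x-y\|^2\le D_f(x,y),\qquad\|\nabla f(x)-\nabla f(y)\|\le\Theta_0\|x-y\|.$$

Two standard facts ensure that (DB) is well defined.

**Proposition 2.1** ([1, Theorem 5.10 and Corollary 7.9]). *The map $\nabla f:U\to X^*$ is a bijection with inverse $\nabla f^*$. If $S$ is closed and convex, $S\cap U\ne\emptyset$ and $y\in U$, then $D_f(\cdot,y)$ has a unique minimizer $P^f_Sy$ over $S$, and it lies in $U$.*

Differentiating at this minimizer in the direction of a point of $S$ gives

$$\langle P^f_Sy-z,\nabla f(y)-\nabla f(P^f_Sy)\rangle\ge0\qquad(z\in S).\tag{2}$$

Expanding the definition of $D_f$ gives the three-point identity

$$D_f(z,y)=D_f(z,x)+D_f(x,y)+\langle x-z,\nabla f(y)-\nabla f(x)\rangle\qquad(x,y,z\in U).\tag{3}$$

The only other tool is Hardy's inequality. We include Elliott's short proof.

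**Lemma 2.2** ([11, Theorem 326]). *If $a_n\ge0$ and $s_n:=a_1+\dots+a_n$, then $\sum_{n\ge1}(s_n/n)^2\le4\sum_{n\ge1}a_n^2$.*

*Proof.* Put $u_n:=s_n/n$ and $u_0:=0$, so that $a_n=nu_n-(n-1)u_{n-1}$. From $2u_nu_{n-1}\le u_n^2+u_{n-1}^2$ we get $u_n^2-2u_na_n\le(n-1)u_{n-1}^2-nu_n^2$. Summing gives $\sum_{n\le N}u_n^2\le2\sum_{n\le N}u_na_n$, and the Cauchy–Schwarz inequality finishes the proof. □

## 3. Main results

From now on, $(x_n)$ and $(q_n)$ are generated by (DB), and (Q) is assumed. Put $x_k:=x_0$ for $k<0$, and let $W_n:=\{n-m+1,\dots,n\}$ be the set of the last $m$ indices at time $n$. By (DB) and (2), for $n\ge1$,

$$\nabla f(x_{n-1})-\nabla f(x_n)=q_n-q_{n-m},\tag{4}$$

$$x_n\in C_n\cap U\quad\text{and}\quad\langle x_n-z,q_n\rangle\ge0\ \text{ for all }z\in C_n.\tag{5}$$

For $-m<n\le0$ we have $q_n=0$, so the inequality in (5) then holds for every $z$.

### 3.1. The basic identity

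Define $d_0:=0$ and

$$d_n:=d_{n-1}+D_f(x_n,x_{n-1})+\langle x_{n-m}-x_n,q_{n-m}\rangle.$$

This is the value of the dual objective at step $n$, although we shall not use duality.

**Lemma 3.1** (essentially [3, 4]). *For all $n\ge0$ and $z\in U$,*

$$D_f(z,x_0)=d_n+D_f(z,x_n)+\sum_{k\in W_n}\langle x_k-z,q_k\rangle.\tag{6}$$

*Moreover, $(d_n)$ is nondecreasing, $d_n\le b$, $x_n\in L$, and $\sum_{n\ge1}\|x_n-x_{n-1}\|^2\le b/\theta_0$.*

*Proof.* For $n=0$, (6) is trivial. For $n\ge1$, (3) and (4) give

$$D_f(z,x_{n-1})+\langle x_{n-m}-z,q_{n-m}\rangle=(d_n-d_{n-1})+D_f(z,x_n)+\langle x_n-z,q_n\rangle.$$

So the right-hand side of (6) is the same for $n-1$ and for $n$.

By (5) and periodicity, $d_n-d_{n-1}\ge D_f(x_n,x_{n-1})\ge0$. For $z=p$, the sum in (6) is nonnegative by (5), so $d_n+D_f(p,x_n)\le b$. Hence $d_n\le b$ and $x_n\in L$. Finally, (Q) gives $\theta_0\|x_n-x_{n-1}\|^2\le d_n-d_{n-1}$, and we sum over $n$. □

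### 3.2. A Cauchy estimate

Put $a_k:=\|x_k-x_{k-1}\|$, which vanishes for $k\le0$, and

$$s_n:=\sum_{k=1}^na_k,\qquad t_n:=\sum_{k\in W_n}a_k,\qquad r_n:=2\Theta_0s_nt_n.$$

The key step is to take $z=x_n$ in (6). This point need not be feasible, but it is within $t_n$ of each of the last $m$ iterates, and these visit all the sets. The resulting error depends only on $n$, so one good index $n$ controls all earlier iterates at once.

**Lemma 3.2.** *For all $0\le i\le n$,*

$$D_f(x_n,x_i)\le d_n-d_i+r_n.$$

*Proof.* Writing (6) with $z=x_n$ at the times $i$ and $n$, and subtracting, we obtain

$$D_f(x_n,x_i)=d_n-d_i+\sum_{k\in W_n}\langle x_k-x_n,q_k\rangle+\sum_{k\in W_i}\langle x_n-x_k,q_k\rangle.$$

In both sums, the $k$-th term is at most $t_n\|q_k\|$. In the first sum, this holds because $\|x_k-x_n\|\le t_n$ for $k\in W_n$. In the second, we may assume $k\ge1$, since otherwise $q_k=0$. Take $k'\in W_n$ congruent to $k$ modulo $m$. Then $k'\ge k$ and $x_{k'}\in C_k$, so (5) gives

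$$\langle x_n-x_k,q_k\rangle\le\langle x_n-x_{k'},q_k\rangle\le t_n\|q_k\|.$$

It remains to note that, for $l\in\{i,n\}$, telescoping together with (4) and (Q) gives

$$\sum_{k\in W_l}\|q_k\|=\sum_{k=1}^l\big(\|q_k\|-\|q_{k-m}\|\big)\le\Theta_0s_l\le\Theta_0s_n.\qquad\square$$

We now add a weighted sum of the errors to $d_n$. Define

$$\lambda:=\frac{4m\Theta_0}{\theta_0},\qquad K:=\lceil\exp\lambda\rceil,\qquad E_n:=d_n+\frac1\lambda\sum_{k=1}^n\frac{r_k}{k}.$$

**Proposition 3.3.** *The sequence $(E_n)$ is nondecreasing, lies in $[0,2b]$, and satisfies* (1).

*Proof.* Monotonicity is clear. As $(t_k)$ is a sum of $m$ shifts of $(a_k)$, we have $\|t\|_{\ell^2}\le m\|a\|_{\ell^2}$. By the Cauchy–Schwarz inequality and Lemmas 2.2 and 3.1,

$$\sum_{k\ge1}\frac{r_k}k=2\Theta_0\sum_{k\ge1}\frac{s_k}k\,t_k\le4m\Theta_0\|a\|_{\ell^2}^2\le\lambda b.\tag{7}$$

Thus $0\le E_n\le2b$.

Given $0\le i<j$, choose $n\in[j;Kj]$ with $r_n$ minimal. Since $\sum_{k=j}^{Kj}1/k\ge\ln K\ge\lambda$, we have $r_n\le\lambda^{-1}\sum_{k=i+1}^{Kj}r_k/k$. For $l\in\{i,j\}$, Lemma 3.2 and (Q) therefore give

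$$\theta_0\|x_n-x_l\|^2\le d_{Kj}-d_i+r_n\le E_{Kj}-E_i.$$

The triangle inequality yields (1). □

### 3.3. Metastability and strong convergence

We write $G^{(l)}$ for the $l$-fold iterate of a map $G$.

**Theorem 3.4.** *Assume (Q), which holds in particular under (C1)–(C4). Then $(x_n)$ is a Cauchy sequence, and for all $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$,*

$$\exists n\le G^{(R)}(0)\ \forall i,j\in[n;n+g(n)]\ \big(\|x_i-x_j\|\le\varepsilon\big),$$

*where*

$$G(n):=K\,(n+g(n)),\qquad K=\left\lceil\exp\frac{4m\Theta_0}{\theta_0}\right\rceil,\qquad R:=\left\lfloor\frac{8b}{\theta_0\varepsilon^2}\right\rfloor.$$

*Proof.* Since $(E_n)$ converges, (1) shows that $(x_n)$ is Cauchy. The numbers $N_l:=G^{(l)}(0)$ are nondecreasing. The $R+1$ differences $E_{N_{l+1}}-E_{N_l}$ with $0\le l\le R$ have sum at most $2b$, so one of them is at most $2b/(R+1)\le\theta_0\varepsilon^2/4$. For this $l$, take $n:=N_l\le N_R$. If $n\le i<j\le n+g(n)$, then $Kj\le N_{l+1}$, and (1) gives $\|x_i-x_j\|\le\varepsilon$. □

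**Theorem 3.5.** *Assume (Q), which holds in particular if (C1) and (C2) hold and the Bregman level sets are bounded. Then $(x_n)$ converges in norm to $P^f_Cx_0$.*

*Proof.* By Theorem 3.4, $(x_n)$ has a limit $x$. Each closed set $C_j$ contains a subsequence, so $x\in C$. Let $z:=P_C^fx_0$. By (2) and (3), $D_f(p,z)\le D_f(p,x_0)$, so $z\in L$.

From (5) and (6) we get $D_f(z,x_n)\le D_f(z,x_0)-d_n$. Lemma 3.2 with $i=0$ gives $D_f(x_n,x_0)\le d_n+r_n$. Combining these with (Q) and (3),

$$\theta_0\|z-x_n\|^2\le D_f(z,x_0)-D_f(x_n,x_0)+r_n\le\langle x_n-z,\nabla f(x_0)-\nabla f(z)\rangle+r_n.$$

By (7), $r_n\to0$ along a subsequence. Passing to the limit along it and using (2), we find

$$\theta_0\|z-x\|^2\le\langle x-z,\nabla f(x_0)-\nabla f(z)\rangle\le0.\qquad\square$$

**Remark 3.6.** Condition (Q) also covers the theorem of Bauschke and Lewis [3], including the Boltzmann–Shannon entropy, for which (C2) fails near the origin. Let $X=\mathbb R^d$ and let $f$ have a continuous, positive definite Hessian on $U$. The set $L$ is the image, under the continuous map $\nabla f^*$, of

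$$\{v:f^*(v)-\langle p,v\rangle\le b-f(p)\}.$$

This set is closed, and it is bounded because $f$ is bounded above near $p$. So the convex hull of $L$ is a compact subset of $U$. On it, the eigenvalues of the Hessian lie between two positive constants, and Taylor's formula gives (Q).

### 3.4. Comparison of the rates

To recover Theorem 1.1 with its specific bound, we compare $G^{(R)}(0)$ with $\Omega$. Assume (C1)–(C4), and put $\omega:=o(b)$, $\theta_0:=\theta(\omega)$, $\Theta_0:=\Theta(\omega)$ and $\rho:=\theta_0\varepsilon^2/4$. Unfolding the definitions in [16] gives

$$\Omega(b,m,\varepsilon,g)=A\Big(\min_{l\le R'}\delta^{(l)}(1)\Big),$$

where

$$\tilde\varepsilon:=\min\Big\{\theta_0\Big(\frac{\rho}{12\omega\Theta_0}\Big)^2,\frac\rho6\Big\},\qquad R':=\Big\lceil\frac{3\omega}{\tilde\varepsilon}\Big\rceil,\qquad K':=\Big\lfloor\exp\Big(\Big(\frac{3(m+1)b\Theta_0}{\theta_0\tilde\varepsilon}\Big)^2\Big)\Big\rfloor,$$

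$$h(n):=n+K'(n+1)+m-1,\qquad I(\eta):=\Big\lfloor\frac{(m-1)^2b\Theta_0}{\theta_0^2\eta^2}\Big\rfloor,$$

$$A(\eta):=h^{(I(\eta))}(0)+K'\big(h^{(I(\eta))}(0)+1\big),$$

$$\delta(\eta):=\min\Big\{\frac{\tilde\varepsilon}{6\omega\Theta_0A(\eta)},\ \min_{k\le A(\eta)}\frac{\rho}{6\omega\Theta_0\max\{k+g(k),1\}}\Big\}.$$

**Proposition 3.7.** *Assume (C1)–(C4). If $\varepsilon<2\omega$ and $\theta_0\le\Theta_0$, then $G^{(R)}(0)\le\Omega(b,m,\varepsilon,g)$. Otherwise $\|x_i-x_j\|\le\varepsilon$ for all $i,j$. In either case, Theorem 1.1 holds as stated.*

*Proof.* If $\varepsilon\ge2\omega$, use $\|x_n\|\le\omega$. If $\theta_0>\Theta_0$, the sequence is constant, because for $x,y\in L$

$$\theta_0\|x-y\|^2\le D_f(x,y)+D_f(y,x)=\langle x-y,\nabla f(x)-\nabla f(y)\rangle\le\Theta_0\|x-y\|^2.$$

Now let $\varepsilon<2\omega$ and $\theta_0\le\Theta_0$. We may assume that $R=\lfloor2b/\rho\rfloor\ge1$, so that $\rho\le2b$. From $\tilde\varepsilon\le\rho/6\le b/3$ and $b\le\omega$, we get $R\le R'$ and $K'\ge\lfloor\exp(\lambda+1)\rfloor\ge K$.

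Put $A_l:=A(\delta^{(l)}(1))$. Since $A$ is nonincreasing, $A_l\le\Omega$ for $l\le R'$. Suppose $N\le A_l$, and put $M:=\max\{N+g(N),1\}$ and $\eta:=\delta^{(l+1)}(1)$. Then $\eta\le\rho/(6\omega\Theta_0M)$, so

$$\frac{b\Theta_0}{\theta_0^2\eta^2}\ge36\cdot\frac b\rho\cdot\frac{4\omega^2}{\varepsilon^2}\cdot\Big(\frac{\Theta_0}{\theta_0}\Big)^3M^2\ge M.$$

Hence $I(\eta)\ge M$. As $h(n)\ge2n+1$, it follows that

$$A_{l+1}\ge K'2^M\ge G(N).\tag{8}$$

By induction, $G^{(l)}(0)\le A_l$ for all $l$, and so $G^{(R)}(0)\le A_R\le\Omega$. □

Taking $N=A_l$ in (8) gives $A_{l+1}\ge2^{A_l}$. Thus, for fixed data with $\theta_0\le\Theta_0$ and small $\varepsilon$, the bound $\Omega$ is at least a tower of twos of height $R'$, which is of order $\varepsilon^{-4}$. In contrast, for $g(n)=n+1$, Theorem 3.4 gives

$$G^{(R)}(0)\le(3K)^R=\exp\big(O(\varepsilon^{-2})\big).$$

A standard direct sum construction shows that a uniform rate cannot have smaller order.

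**Example 3.8.** Let $X=(\mathbb R^2)^J$ be Euclidean and let $f=\|\cdot\|^2/2$. For $0\le j<J$, choose two lines through the origin in the $j$-th plane whose angle has cosine $\exp(-2^{-j})$. Let $C_1$ be the product of the first lines and $C_2$ that of the second lines. Take $x_0\in C_2$ with all components of norm $J^{-1/2}$. Then (Q) holds with $p=0$, $b=1$, $\theta_0=1/2$ and $\Theta_0=1$, independently of $J$.

Since $q_n\perp C_n$, (DB) reduces to alternating projections, and the $j$-th component of $x_n$ has norm $J^{-1/2}\exp(-n2^{-j})$. For $1\le n<2^J$, choose $j$ with $u:=n2^{-j}\in[1,2)$. Then

$$\|x_n-x_{2n}\|\ge J^{-1/2}(e^{-u}-e^{-2u})>\frac1{9\sqrt J}=:\varepsilon.$$

Also $\|x_0-x_1\|\ge J^{-1/2}(1-e^{-1})>\varepsilon$. So for $g(n)=n+1$, every $n$ satisfying the conclusion of Theorem 3.4 is at least $2^J=2^{1/(81\varepsilon^2)}$.

## 4. Conclusions

Under the hypotheses of Pinto and Pischke, and more generally under (Q), the metastability of Dykstra's algorithm with Bregman projections reduces to that of a bounded monotone real sequence, after a dilation of time by a constant factor. The reduction consists of evaluating the classical identity (6) at a later iterate and applying Hardy's inequality to the error. The resulting rate depends only on $m$, $b$, $\theta_0$, $\Theta_0$, $\varepsilon$ and $g$, and for $g(n)=n+1$ its logarithm has the optimal order in $\varepsilon$. The further results of [16] on rates of convergence under a regularity assumption are separate from Theorem 1.1 and are not treated here.

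## References

[1] H.H. Bauschke, J.M. Borwein, and P.L. Combettes. Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. *Communications in Contemporary Mathematics*, 3(4):615–647, 2001.

[2] H.H. Bauschke and P.L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

[3] H.H. Bauschke and A.S. Lewis. Dykstra's algorithm with Bregman projections: A convergence proof. *Optimization*, 48(4):409–427, 2000.

[4] J.P. Boyle and R.L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In *Advances in Order Restricted Statistical Inference*, volume 37 of *Lecture Notes in Statistics*, pages 28–47. Springer, 1986.

[5] L.M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *U.S.S.R. Computational Mathematics and Mathematical Physics*, 7(3):200–217, 1967.

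[6] L.M. Bregman, Y. Censor, and S. Reich. Dykstra's algorithm as the nonlinear extension of Bregman's optimization method. *Journal of Convex Analysis*, 6:319–333, 1999.

[7] Y. Censor and S. Reich. The Dykstra algorithm with Bregman projections. *Communications in Applied Analysis*, 2(3):407–419, 1998.

[8] R.L. Dykstra. An algorithm for restricted least squares regression. *Journal of the American Statistical Association*, 78(384):837–842, 1983.

[9] N. Gaffke and R. Mathar. A cyclic projection algorithm via duality. *Metrika*, 36:29–54, 1989.

[10] S.-P. Han. A successive projection method. *Mathematical Programming*, 40:1–14, 1988.

[11] G.H. Hardy, J.E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[12] U. Kohlenbach. *Applied Proof Theory: Proof Interpretations and their Use in Mathematics*. Springer, 2008.

[13] U. Kohlenbach and P. Pinto. Fejér monotone sequences revisited. arXiv:2310.06528, 2023.

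[14] C.H.J. Pang. Dykstra splitting and an approximate proximal point algorithm for minimizing the sum of convex functions. arXiv:1709.09499, 2017.

[15] P. Pinto. On the finitary content of Dykstra's cyclic projections algorithm. *Zeitschrift für Analysis und ihre Anwendungen*, 44(1/2):165–192, 2025.

[16] P. Pinto and N. Pischke. On Dykstra's algorithm with Bregman projections. Version of June 24, 2025, to which our numbering refers. Earlier version: Oberwolfach Preprint OWP 2024-04.

[17] M. Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. *Applicable Analysis*, 59:109–120, 1995.

[18] T. Tao. Soft analysis, hard analysis, and the finite convergence principle. In *Structure and Randomness: Pages from Year One of a Mathematical Blog*. American Mathematical Society, 2008.
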